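# Exact minimax error of the regression estimator with Gaussian functional data under long memory conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a Hölder regression operator at a fixed point, when the explanatory curves form a stationary Gaussian sequence and the errors, centered given the curves, may have long memory. For curves in a Hilbert space with convex autocovariance operators, and under two regularity conditions, we obtain the minimax error in probability, constant included. It is given by a variational formula of Parisi type and is attained by the kernel estimator. For ARFIMA scores with power law parameters there is a phase transition: long memory changes nothing, changes only the constant, or changes the rate. We also show, without convexity and in any separable Banach space, that infinite dimensional Gaussian curves whose autocovariance decays polynomially in norm give the same error as independent curves.

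*Key words:* Nonparametric regression operator, Functional data, Long memory process, Minimax constant, Parisi formula

## 1 Introduction

Curves recorded one after another, such as daily load profiles or yearly temperature records, often serve as regressors in nonparametric models (see Ferraty and Vieu, 2006). They are rarely independent, and their principal components may have long memory, with autocorrelations of order $k^{-\gamma}$ at lag $k$ for some $0<\gamma<1$. The exponent need not be the same for all components (see Li et al., 2020).

In finite dimension, the cost of long memory in the errors is well understood; see Hall and Hart (1990) for fixed designs and Yang (2001) for random designs.

In infinite dimension, optimal rates for independent curves were studied by Mas (2012), Meister (2016) and Chowdhury and Chaudhuri (2020). Ferraty and Vieu (2004) gave upper bounds under strong mixing. Benhenni et al. (2008) considered long memory, established consistency under a condition on the covariances of the kernel weights, and left open the rates and their optimality. Later, Benhenni et al. (2017) computed the mean squared error under long memory errors, and Wang (2020) and Bouka (2026) studied nearest neighbor estimators under strong or polynomial dependence. These works concern particular estimators. To our knowledge, no minimax lower bound reflecting the memory of the curves is available.

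In this paper we determine the pointwise minimax error for Gaussian curves, Hölder exponent at most one, and errors that are centered given the curves. The main result, Theorem 4, concerns convex autocovariances in a Hilbert space. Under two regularity conditions it gives the error exactly, as a function of the whole autocovariance sequence. The idea is that the part of a curve whose memory is at least $k$ is renewed about $n/k$ times in a sample of size $n$. Selecting the curve nearest to a given point can therefore distort the law of that part by at most $\log(n/k)$ in relative entropy. We prove that these constraints are the only ones. Corollary 6 evaluates the formula for ARFIMA scores and finds three phases. Theorem 7 needs no convexity and gives conditions under which memory costs nothing.

Nested entropy constraints come from the generalized random energy model of Derrida (1985). Their duality with a Parisi formula is due to Bolthausen and Kistler (2012), who treat a finite tree with identically distributed coordinates and a bounded energy. Our Lemma 2 adapts their argument. The passage to stationary sequences of curves and the statistical consequences are, as far as we know, new. Theorems 4 and 7 are analogues, for small balls, of the results of Mittal and Ylvisaker (1975) and Berman (1964) on maxima of real Gaussian sequences. For independent curves, the link between nearest neighbors and small balls appears in Dereich et al. (2003).

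Section 2 introduces the model and the formula. Section 3 contains the assumptions and the results, and Section 4 the proofs.

## 2 Problem of interest

Let $(X_t)_{t\in\mathbb Z}$ be a centered stationary Gaussian sequence in a separable Banach space $H$. We suppose that the law of $X_0$ is not carried by a finite dimensional subspace, and we fix a point $x$ of its support. We observe
$$Y_t=r(X_t)+\varepsilon_t,\qquad t=1,\dots,n,$$
together with the $X_t$. The kernel estimator of $r(x)$ is
$$\widehat r_h(x)=\frac{\sum_{t=1}^nY_t\,K(\|X_t-x\|/h)}{\sum_{t=1}^nK(\|X_t-x\|/h)},\qquad 0/0=0 .$$
We write
$$\varphi(h)=\mathbb P(\|X_0-x\|\le h),\qquad N(h)=\#\{1\le t\le n:\|X_t-x\|\le h\}.$$
The size of the dependence at lag $k$ is
$$\rho_k=\sup\{|\mathbb E\,u(X_0)u'(X_k)|:\ u,u'\in H^*,\ \|u\|\le 1,\ \|u'\|\le1\}.$$

When $H$ is a Hilbert space, define $C_k$ by $\langle C_ku,u'\rangle=\mathbb E\langle X_0,u\rangle\langle X_k,u'\rangle$, so that $\rho_k=\|C_k\|$. Inequalities between operators are meant in the sense of quadratic forms. We say that the autocovariance is *convex* if the $C_k$ are self-adjoint, tend weakly to zero, and satisfy
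$$\Gamma_k:=k\,(C_{k-1}-2C_k+C_{k+1})\ge0\qquad(k\ge1).$$
Summation by parts then gives Pólya's representation
$$C_k=\sum_{\ell\ge1}(1-k/\ell)_+\Gamma_\ell\qquad(k\ge0).\tag{1}$$
Thus $\Gamma_\ell$ is the covariance of the part with memory $\ell$. We put
$$S_n=\sum_{\ell\ge n}\Gamma_\ell=C_n+n(C_{n-1}-C_n).$$
The effect of the memory will be described by
$$\Delta_n^2=\sup_{m_1\ge\dots\ge m_{n-1}>0}\left\{\sum_{k=1}^{n-1}\frac1{m_k}\left(\frac12\log\frac{\det A_k}{\det A_{k-1}}-\log\frac{k+1}k\right)+\operatorname{tr}(A_{n-1}^{-1}S_n)+\langle x,A_{n-1}^{-1}x\rangle\right\},\tag{2}$$
where $A_k=I+2\sum_{\ell\le k}m_\ell\Gamma_\ell$, $A_0=I$, and $\det$ is the Fredholm determinant. The operators $\Gamma_\ell$ need not commute.

## 3 Main results

The following assumptions hold throughout.

*About the kernel:* $c_1\mathbb 1_{[0,1]}\le K\le c_2\mathbb 1_{[0,1]}$, with $c_1>0$.

*About the regression operator:* for some $L>0$ and $0<\beta\le1$,
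$$|r(y)-r(z)|\le L\|y-z\|^\beta\qquad(y,z\in H).\tag{3}$$

*About the errors:* for some $\sigma>0$ and $0<\gamma<1$, with $X=(X_t)_{t\in\mathbb Z}$,
$$\mathbb E(\varepsilon_t\mid X)=0,\qquad|\mathbb E(\varepsilon_s\varepsilon_t\mid X)|\le\sigma^2(1+|s-t|)^{-\gamma}.\tag{4}$$

The law of $X$ being fixed, let $\mathcal M$ be the set of models satisfying (3) and (4). We call $\psi_n$ the *exact minimax error* if the two following properties hold.

(U) There are deterministic bandwidths $h=h(n)$ such that, for all $\eta>0$,
$$\sup_{\mathcal M}\mathbb P\big(|\widehat r_h(x)-r(x)|>(1+\eta)\psi_n\big)\to0 .$$

(L) For all $\eta>0$ and all estimators $T_n$, even those using the law of $X$,
$$\liminf_n\ \sup_{\mathcal M}\mathbb P\big(|T_n-r(x)|\ge(1-\eta)\psi_n\big)\ge1/2 .$$

These properties determine $\psi_n$ up to a factor $1+o(1)$.

A positive nonincreasing sequence $(u_n)$ is called *regular* if for every $\eta>0$ there is $\delta>0$ such that, for large $n$, $|u_{n'}/u_n-1|\le\eta$ whenever $n^{1-\delta}\le n'\le n^{1+\delta}$. This holds if $u_n\sim c(\log n)^{-p}$. By iteration, a regular sequence satisfies $u_{\lfloor n^\delta\rfloor}=O(u_n)$ for each $\delta>0$, and $u_n\ge(\log n)^{-c}$ for some $c$ and large $n$.

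We use three lemmas. The first reduces the statistical problem to the geometry of the sample.

**Lemma 1** *Let $(u_n)$ be regular. Suppose that for each $\eta\in(0,1)$ there is $\delta>0$ such that, with probability tending to one,*
$$N((1-\eta)u_n)=0\quad\text{and}\quad N((1+\eta)u_n)\ge n^\delta .$$
*Then $Lu_n^\beta$ is the exact minimax error. The convergence in (U) also holds when $h$ is the distance from $x$ to its $k_n$-th nearest curve, with $k_n=\lceil\exp\sqrt{\log n}\,\rceil$.*

For the second lemma, let the autocovariance be convex and let $P$ be the law of independent vectors $U_\ell\sim\mathcal N(0,\Gamma_\ell)$, $\ell\ge1$. Put $\mathcal F_k=\sigma(U_\ell:\ell\ge k)$. For $Q\ll P$, let $\mathrm{Ent}_k(Q)$ be the relative entropy of $Q$ with respect to $P$ on $\mathcal F_k$, and let
$$D(Q)=\mathbb E_Q\Big\|\sum_\ell U_\ell-x\Big\|^2 .$$
Given integers $1=n_0<\dots<n_J$ and numbers $b_1,\dots,b_J>0$, put $B_i=b_i+\dots+b_J$. Call $Q$ *admissible* if $\mathrm{Ent}_{n_J}(Q)=0$ and $\mathrm{Ent}_{n_{i-1}}(Q)\le B_i$ for $1\le i\le J$. Extending (2), put
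$$G_i=\sum_{n_{i-1}\le\ell<n_i}\Gamma_\ell,\qquad A_i=I+2\sum_{l\le i}m_lG_l,$$
$$\Phi(m)=\sum_{i=1}^J\frac1{m_i}\left(\frac12\log\frac{\det A_i}{\det A_{i-1}}-b_i\right)+\operatorname{tr}(A_J^{-1}S_{n_J})+\langle x,A_J^{-1}x\rangle .$$

**Lemma 2** *The supremum $V$ of $\Phi(m)$ over $m_1\ge\dots\ge m_J>0$ equals the infimum of $D(Q)$ over admissible $Q$. In particular,*
$$\Delta_n^2=\inf\{D(Q):\ \mathrm{Ent}_k(Q)\le\log_+(n/k)\ \text{for all }k\ge1\},\tag{5}$$
*and $(\Delta_n)$ is nonincreasing.*

The third lemma holds in any separable Banach space.

**Lemma 3** *(i) For every $\eta>0$, $\varphi((1+\eta)h)/\varphi(h)\to\infty$ as $h\to0$.*

*(ii) Let $h,\theta>0$ with $\theta h\ge1$. Put $W_t=\exp(-\theta(\|X_t-x\|-h)_+)$ and $p=\mathbb EW_0$. For all $k\ge0$ and all integers $M\ge1$,*
$$\mathbb EW_0W_k\le p^2e^{\theta^2\rho_k}\qquad\text{and}\qquad\mathbb EW_0W_k\le c_M\,p\,(h+\theta h\rho_k)^M,$$
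*where $c_M$ depends only on $M$ and on the law of $X_0$.*

Our main result is the following.

**Theorem 4** *Let $H$ be a Hilbert space and let the autocovariance be convex. Suppose that $(\Delta_n)$ is regular and that, for some $\omega_n\to0$,*
$$C_n\le\omega_n\big(\Delta_n^2I+(\log n)(C_0-C_n)\big).\tag{6}$$
*Then $\min_{1\le t\le n}\|X_t-x\|/\Delta_n\to1$ in probability, and the exact minimax error is $L\Delta_n^\beta$. It is also attained with the nearest neighbor bandwidth of Lemma 1, which uses no knowledge of the model.*

Condition (6) prevents a single, almost constant direction from carrying a fixed share of the distance. It holds, for instance, if $\rho_n=o(\Delta_n^2)$, or if $C_n\le cC_0$ for some $c<1$ and large $n$.

The formula simplifies for many long memory models.

**Corollary 5** *If the autocovariance is convex and $k\Gamma_k$ is nonincreasing in $k$, then, with $A_\theta=I+\theta(C_0-S_n)$,*
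$$\Delta_n^2=\sup_{\theta>0}\left\{\frac{\log\det A_\theta-2\log n}\theta+\operatorname{tr}(A_\theta^{-1}S_n)+\langle x,A_\theta^{-1}x\rangle\right\}.\tag{7}$$

**Corollary 6** *Let $X_t=\sum_j\sqrt{\lambda_j}\,\xi_{j,t}e_j$, where $(e_j)$ is an orthonormal basis and the $\xi_j$ are independent Gaussian ARFIMA$(0,d_j,0)$ sequences with unit variance and $0<d_j<1/2$. Suppose that*
$$0<\lambda_j\sim j^{-a},\qquad\gamma_j:=1-2d_j\sim\kappa j^{-b},\qquad\langle x,e_j\rangle^2=o(\lambda_j),$$
*with $a>1$ and $b,\kappa>0$. Then Theorem 4 applies, and $\Delta_n$ behaves as follows.*

*(i) If $b<1$, then $\Delta_n^2\sim c_0(\log n)^{1-a}$, as for independent curves, where*
$$c_0=\frac2{a-1}\left(\frac{(a-1)\pi}{2a\sin(\pi/a)}\right)^a .$$

*(ii) If $b=1$, then $\Delta_n^2\sim c(\kappa)(\log n)^{1-a}$, where $c(\kappa)>c_0$ is given, with $s(z)=e^{-\kappa/z}$, by*
$$c(\kappa)=\sup_{w>0}\left\{\int_0^\infty\left[w\log\Big(1+\frac{1-s(z)}{wz^a}\Big)+\frac{s(z)}{z^a+(1-s(z))/w}\right]dz-2w\right\}.\tag{8}$$

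*(iii) If $b>1$, then, with $\nu=(a-1)/(a+b)$,*
$$\Delta_n^2\sim\frac{2(b+1)}{a-1}\left(\frac{\pi\nu}{2(a+b)\sin\pi\nu}\right)^{\frac{a+b}{b+1}}\big(\kappa\log^2n\big)^{-\frac{a-1}{b+1}} .$$

For the last result, note that $\varphi$ is log-concave (Borell, 1974), hence continuous on $(0,\infty)$, and that $\varphi(0+)=0$. There is thus a unique $h_n$ with
$$n\,h_n^{2\beta}\varphi(h_n)=1 .$$
It decreases to zero and does not depend on the memory.

**Theorem 7** *Let $H$ be a separable Banach space. The exact minimax error is $Lh_n^\beta$, as for independent curves, in each of the following cases:*

*(i) $\rho_k=O(k^{-\alpha})$ for some $\alpha>0$;*

*(ii) $(h_n)$ is regular and $\rho_n\log n=o(h_n^2)$.*

The condition in (ii) is sharp. In Corollary 6 (ii), $\limsup\rho_n\log n/h_n^2$ can be made arbitrarily small by taking $\kappa$ large, and yet the minimax constant is larger than for independent curves.

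In Corollary 6 every score is an ordinary long memory process. The loss comes only from the speed at which $d_j$ approaches $1/2$. For the Brownian decay $a=2$ and a Lipschitz operator, the optimal rate is $(\log n)^{-1/2}$ when $b\le1$, and $(\log n)^{-1/(b+1)}$ when $b>1$. We do not treat non-Gaussian curves, nor nonconvex autocovariances outside Theorem 7.

## 4 Proofs

The letter $c$ denotes positive constants that may change from line to line.

**Proof of Lemma 1.** Let $h$ be a function of $X$, and write $K_t=K(\|X_t-x\|/h)$. If $N(h)\ge1$, then (3) gives
$$|\widehat r_h(x)-r(x)|\le Lh^\beta+\frac{|\sum_tK_t\varepsilon_t|}{c_1N(h)}.\tag{9}$$
By (4), the last term has conditional second moment at most $cN(h)^{-\gamma}$. This is $o(u_n^{2\beta})$ when $N(h)\ge k_n$.

For the nearest neighbor bandwidth, $N(h)\ge k_n$ and, for every $\eta>0$, $h\le(1+\eta)u_n$ with probability tending to one. For $h=(1+\eta_n)u_n$, where $\eta_n\to0$ slowly enough, $N(h)\ge k_n$ with probability tending to one. This proves both upper bounds.

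For (L), take independent $\mathcal N(0,\sigma^2)$ errors, $h=(1-\eta)u_n$, and
$$r_\pm(y)=\pm L(h^\beta-\|y-x\|^\beta)_+ .\tag{10}$$
Both operators satisfy (3), and their values at $x$ differ by $2Lh^\beta$. They give the same observations on $\{N(h)=0\}$. Hence the two probabilities of an error at least $Lh^\beta$ add up to at least $\mathbb P(N(h)=0)$, which tends to one. □

**Proof of Lemma 2.** Put $Z_i=\sum_{n_{i-1}\le\ell<n_i}U_\ell$ for $i\le J$, and $Z_{J+1}=\sum_{\ell\ge n_J}U_\ell$. For $m\in(0,\infty)^J$ and $0\le i\le J$, define
$$y_i=\sum_{l>i}Z_l-x,\qquad\zeta_i=A_i^{-1/2}y_i,\qquad f_i=\|\zeta_i\|^2+\sum_{l\le i}\frac1{2m_l}\log\frac{\det A_l}{\det A_{l-1}} .$$
In particular $f_0=\|\sum_\ell U_\ell-x\|^2$. A Gaussian integration gives
$$\mathbb E_P(e^{-m_if_{i-1}}\mid\mathcal F_{n_i})=e^{-m_if_i}.$$
Therefore the variables
$$R_i=\exp\Big(\sum_{l=i}^Jm_l(f_l-f_{l-1})\Big),\qquad R_{J+1}=1,$$
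satisfy $\mathbb E_P(R_1\mid\mathcal F_{n_{i-1}})=R_i$. Let $Q^m$ be the probability with density $R_1$. Put $w_i=1/m_i$, $w_0=0$ and $v_i=w_i-w_{i-1}$. Then
$$f_0+\sum_{i=1}^Jv_i\log R_i=f_J,\qquad F:=\mathbb E_Pf_J=\Phi(m)+\sum_{i=1}^Jv_iB_i .\tag{11}$$

Let $Q$ satisfy $\mathrm{Ent}_{n_J}(Q)=0$ and $\mathrm{Ent}_1(Q)<\infty$. By the chain rule and the nonnegativity of conditional relative entropy,
$$\mathrm{Ent}_{n_{i-1}}(Q)-\mathrm{Ent}_{n_i}(Q)\ge\mathbb E_Q\log(R_i/R_{i+1})=m_i\,\mathbb E_Q(f_i-f_{i-1}),$$
with equality for $Q=Q^m$. Multiplying by $w_i$ and summing, we get
$$\Phi(m)\le D(Q)+\sum_{i=1}^Jv_i\big(\mathrm{Ent}_{n_{i-1}}(Q)-B_i\big),\tag{12}$$
again with equality for $Q=Q^m$. If $m$ is nonincreasing, all the $v_i$ are nonnegative. Hence $\Phi(m)\le D(Q)$ for every admissible $Q$.

As a function of $v$, $\Phi$ is smooth on the open set where all $w_i>0$. By (12) it is a minimum of affine functions. So it is concave, and
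$$\partial\Phi/\partial v_i=\mathrm{Ent}_{n_{i-1}}(Q^m)-B_i .$$
Taking $Q=P$ in (12) shows that, for each $\epsilon>0$, $\Phi$ attains its maximum on $\{v_1\ge\epsilon,\ v_2,\dots,v_J\ge0\}$. At a maximizer all partial derivatives are nonpositive, so $Q^m$ is admissible. The $i$-th derivative vanishes unless $v_i$ is at its lower bound. The equality case of (12) then yields
$$m_1\le1/\epsilon,\qquad\Phi(m)\le V\le D(Q^m)\le\Phi(m)+\epsilon B_1 .\tag{13}$$
Letting $\epsilon\to0$ proves the duality. Formula (5) is the case $J=n-1$, $n_i=i+1$, $b_i=\log((i+1)/i)$. □

**Proof of Lemma 3.** Choose $u_1,\dots,u_M\in H^*$ such that $u(X_0)=(u_i(X_0))_{i\le M}$ is a standard Gaussian vector.

(i) Let $E$ be the span of the vectors $g_i=\mathbb E[u_i(X_0)X_0]$. Then $X_0=\sum_iu_i(X_0)g_i+X'$, where $X'$ is independent of $u(X_0)$ and $u(X')=0$. Every $M$-dimensional subspace of a normed space is the range of a projection of norm at most $\sqrt M$ (Kadec and Snobar, 1971). Let $\Pi$ be such a projection onto $E$.

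The map $y\mapsto y+\eta M^{-1/2}\Pi(y-x)$ sends the ball of center $x$ and radius $h$ into the ball of radius $(1+\eta)h$. It preserves each translate of $E$ and multiplies its Lebesgue measure by $(1+\eta M^{-1/2})^M$. On both balls $u(y)=u(x)+O(h)$, so the Gaussian density at $u(y)$ is constant up to a factor $1+o(1)$. Conditioning on $X'$ gives
$$\liminf_{h\to0}\varphi((1+\eta)h)/\varphi(h)\ge(1+\eta M^{-1/2})^M .$$
Now let $M\to\infty$.

(ii) The first bound follows by an interpolation like that of Kahane (1985). The norm is an increasing limit of maxima of finitely many functionals of norm one. After this approximation and a mollification, it suffices to bound $\mathbb E\,w(\xi)w(\xi')$, where $(\xi,\xi')$ is a finite dimensional centered Gaussian vector with $|\mathbb E\xi_i\xi'_j|\le\rho_k$, and $w$ is smooth, bounded and positive with $\sum_i|\partial_iw|\le\theta w$.

Let $\xi^s=s\xi'+\sqrt{1-s^2}\,\xi''$, where $\xi''$ is an independent copy of $\xi'$. Gaussian integration by parts gives
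$$\frac d{ds}\mathbb E\,w(\xi)w(\xi^s)=\sum_{i,j}\mathbb E(\xi_i\xi'_j)\,\mathbb E\,\partial_iw(\xi)\partial_jw(\xi^s)\le\theta^2\rho_k\,\mathbb E\,w(\xi)w(\xi^s).$$
Integrating over $s\in[0,1]$ proves the first bound.

For the second bound, let $\xi=u(X_k)$. The regression coefficients $\mathbb E[\xi_iX_0]$ have norm at most $c\rho_k$. Hence $z\mapsto\log\mathbb E(W_0\mid\xi=z)$ is $c\theta\rho_k$-Lipschitz. Let $f$ be the density of $\xi$ under the probability $p^{-1}W_0\,\mathbb P$. For $|z'|\le(1+\theta\rho_k)^{-1}$,
$$f(z+z')\ge c\,f(z)\,e^{-\langle z,z'\rangle}.$$
Integrating over this symmetric ball gives $\sup f\le c(1+\theta\rho_k)^M$.

On the other hand, $W_k\le\exp(-\theta(c|\xi-u(x)|-h)_+)$. As a function of $\xi$, this bound has Lebesgue integral at most $c(h+1/\theta)^M\le ch^M$. The product of the two estimates gives the result. □

**Proof of Theorem 4.** We verify the hypotheses of Lemma 1 with $u_n=\Delta_n$. Fix $\eta\in(0,1)$ and a large integer $J$. Constants may depend on $J$. Let $q$ be either $\lfloor n^{1/(J+3)}\rfloor$ or $\lceil n^{1/(J-2)}\rceil$. Apply Lemma 2 with
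$$n_i=q^i,\qquad b_i=\log q,\qquad B_i=(J-i+1)\log q ,$$
and take $m$ as in (13), with $\epsilon=\Delta_n^2/(J^2\log q)$.

*Step 1: the value of the problem.* A law satisfying the constraints of (5) for the sample size $q^J$ is admissible. An admissible law satisfies them for the sample size $q^{J+1}$, because $\mathrm{Ent}_k$ is nonincreasing in $k$. Thus
$$\Delta^2_{q^{J+1}}\le V\le\Delta^2_{q^J}.$$
Also $\epsilon B_1=\Delta_n^2/J$. By (13) and regularity, we can fix $J$ so large that, for both choices of $q$ and large $n$,
$$(1-\eta)\Delta_n^2\le\Phi(m)\le D(Q^m)\le(1+\eta)\Delta_n^2 .\tag{14}$$

Next apply (12) to the laws satisfying the constraints of (5) for the sample size $q^{J-1}$. They have $\mathrm{Ent}_{n_{i-1}}\le B_i-\log q$ for every $i\le J$. Hence
$$\Phi(m)+w_J\log q\le\Delta^2_{q^{J-1}}=O(\Delta_n^2).$$
Together with $m_1\le1/\epsilon$ and (11), this gives
$$m_i\asymp\Delta_n^{-2}\log n\quad(1\le i\le J),\qquad F=O(\Delta_n^2).\tag{15}$$

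*Step 2: concentration.* Put $S=S_{q^J}$ and $k=\lfloor q^{J/2}\rfloor$. By (1), $C_k\ge(1-1/k)S$, so that $S\le C_k+k^{-1}\|C_0\|I$. Regularity gives $\Delta_k=O(\Delta_n)$ and $k^{-1}\log n=o(\Delta_n^2)$. Condition (6) at lag $k$ therefore yields
$$S\le o(1)\big(\Delta_n^2I+(\log n)(C_0-S)\big).$$
Since $A_J\ge I+2m_J(C_0-S)$, (15) gives $S\le o(\Delta_n^2)A_J$. In other words, the covariance of $\zeta_J$ has norm $o(\Delta_n^2)$. The law of $\zeta_J$ is the same under $P$ and $Q^m$.

Under $Q^m$, the law of $\zeta_{i-1}$ given $\mathcal F_{n_i}$ is its Gaussian conditional law under $P$, reweighted by $\exp(-m_i\|\zeta_{i-1}\|^2)$. It is therefore Gaussian, with mean $A_{i-1}^{1/2}A_i^{-1/2}\zeta_i$ and with a nonrandom covariance at most $(2m_i)^{-1}I$. Since $A_{i-1}\le A_i$, the operator $A_{i-1}^{1/2}A_i^{-1/2}$ is a contraction. By downward induction and (15), every $\zeta_i$ is Gaussian under $Q^m$, with a covariance of norm $o(\Delta_n^2)$.

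Moreover $m_l\,\mathbb E_{Q^m}(f_l-f_{l-1})$ is a conditional entropy, hence nonnegative. So $\mathbb E_{Q^m}\|\zeta_i\|^2\le\mathbb E_{Q^m}f_i\le F$. A Gaussian vector $\zeta$ satisfies $\operatorname{Var}\|\zeta\|^2\le4\|\operatorname{Cov}\zeta\|\,\mathbb E\|\zeta\|^2$. Consequently
$$\operatorname{Var}_{Q^m}f_i=o(\Delta_n^4)\quad(0\le i\le J),\qquad\operatorname{Var}_Pf_J=o(\Delta_n^4).\tag{16}$$

By (15) and (16), $\log R_i$ has standard deviation $o(\log n)$ under $Q^m$. Its mean is $\mathrm{Ent}_{n_{i-1}}(Q^m)\le B_i$. With (14), the event
$$\Omega=\{f_0\le(1+2\eta)\Delta_n^2\ \text{ and }\ R_i\le q^{J-i+2}\text{ for }1\le i\le J\}$$
therefore satisfies $Q^m(\Omega)\to1$.

*Step 3: many curves are close to $x$.* By (1), we may realize the sequence as
$$X_t=\sum_{\ell\ge1}U_{\ell,t},\qquad U_{\ell,t}=\ell^{-1/2}\sum_{s=0}^{\ell-1}\xi_{\ell,t-s},$$
with independent $\xi_{\ell,s}\sim\mathcal N(0,\Gamma_\ell)$. For each $t$, $(U_{\ell,t})_\ell$ has law $P$. We write $Z_i(t)$, $R_i(t)$ and $\Omega(t)$ for the corresponding objects.

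Take $q=\lfloor n^{1/(J+3)}\rfloor$ and $W_t=R_1(t)\mathbb 1_{\Omega(t)}$. Then $\mathbb EW_t=Q^m(\Omega)\to1$.

Suppose that $|s-t|<q^J$, and let $i\ge1$ be the smallest integer with $|s-t|<q^i$. For $l<i$, the vectors $Z_l(s)$ and $Z_l(t)$ are independent. Conditioning on the processes $Z_i,\dots,Z_{J+1}$ gives
$$\mathbb EW_sW_t\le\mathbb E\big[R_i(s)R_i(t)\mathbb 1_{\{R_i(t)\le q^{J-i+2}\}}\big]\le q^{J-i+2}.$$
If $|s-t|\ge q^J$, conditioning on the process $Z_{J+1}$ gives $\mathbb EW_sW_t\le1$. Therefore
$$\mathbb E\Big(\frac1n\sum_{t=1}^nW_t\Big)^2\le1+\frac1n\sum_{i=1}^J2q^i\,q^{J-i+2}\le1+\frac{2J}q ,$$
and $n^{-1}\sum_tW_t\to1$ in probability. Each $W_t$ is at most $q^{J+1}$ and vanishes unless $\|X_t-x\|\le(1+\eta)\Delta_n$. With probability tending to one,
$$N((1+\eta)\Delta_n)\ge n/(2q^{J+1})\ge q^2/2 .$$

*Step 4: no curve is much closer.* Now take $q=\lceil n^{1/(J-2)}\rceil$. For $1\le i\le J+1$, divide $\{1,\dots,n\}$ into consecutive blocks of length $q^{\max(i-2,0)}$, the last one possibly shorter. These partitions are nested. Let $\pi_i(t)$ be the first point of the block containing $t$, and put $\widetilde Z_i(t)=Z_i(\pi_i(t))$.

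The process $Z_i$ involves only indices $\ell\ge q^{i-1}$, so
$$\mathbb E\|Z_i(t)-\widetilde Z_i(t)\|^2\le2q^{-1}\operatorname{tr}C_0 .$$
The Gaussian tail bound and a union bound give
$$\max_{1\le t\le n}\Big\|X_t-\sum_i\widetilde Z_i(t)\Big\|=O_{\mathbb P}\big(\sqrt{q^{-1}\log n}\,\big)=o_{\mathbb P}(\Delta_n).\tag{17}$$

For each $t$, $(\widetilde Z_i(t))_i$ has the law of $(Z_i)_i$ under $P$. Let $\widetilde R_i(t)$ and $\widetilde f_i(t)$ be the corresponding variables. Since $n\le q^{J-2}$, the variable $\widetilde f_J=\widetilde f_J(t)$ does not depend on $t$. Likewise, as $t$ varies, $\widetilde R_i(t)$ runs over at most $q^{J-i}$ random variables, each with mean one.

By Markov's inequality, with probability at least $1-J/q$ we have $\widetilde R_i(t)\le q^{J-i+1}=e^{B_i}$ for all $i$ and $t$. On this event, (11) and (16) give
$$\min_t\widetilde f_0(t)\ge\widetilde f_J-\sum_iv_iB_i=\Phi(m)+o_{\mathbb P}(\Delta_n^2).$$
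By (14) and (17), $N((1-\eta)\Delta_n)=0$ with probability tending to one.

Steps 3 and 4 give the limit of the nearest distance, and Lemma 1 gives the other statements. □

**Proof of Corollary 5.** Apply Lemma 2 with $J=1$, $n_1=n$, $b_1=\log n$ and $\theta=2m_1$. Then $V$ is the right side of (7), and $V\le\Delta_n^2$ because fewer constraints are imposed. By (13), it remains to show that an admissible $Q^m$ satisfies all the constraints of (5).

Put $T_k=S_k-S_n$ for $k\le n$, and $\chi(s)=-s-\log(1-s)$. The formula for the relative entropy of two Gaussian laws, applied conditionally on $\mathcal F_n$, gives
$$\mathrm{Ent}_k(Q^m)=\frac12\operatorname{tr}\chi\big(\theta A_\theta^{-1/2}T_kA_\theta^{-1/2}\big)+\frac{\theta^2}2\,\mathbb E_P\langle A_\theta^{-1}y_1,T_kA_\theta^{-1}y_1\rangle .$$
Since $\ell\log(1+1/\ell)$ increases, $\Gamma_\ell/\log(1+1/\ell)$ is nonincreasing. Hence $T_k\le\tau_kT_1$, where $\tau_k=\log(n/k)/\log n$. The function $\chi$ is increasing and convex on $[0,1)$, with $\chi(0)=0$. Monotonicity of eigenvalues then gives
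$$\mathrm{Ent}_k(Q^m)\le\tau_k\,\mathrm{Ent}_1(Q^m)\le\log(n/k).\qquad\square$$

**Proof of Corollary 6.** Fix $j$ and write $d=d_j$. The correlations of $\xi_j$ satisfy $\varrho_k/\varrho_{k-1}=(k-1+d)/(k-d)$ (Hosking, 1981). The eigenvalues of $\Gamma_k$ and $S_k$ on $e_j$ are therefore $\lambda_j$ times
$$\frac{2\gamma_j(1-d)\,k\,\varrho_{k-1}}{(k-d)(k+1-d)}\qquad\text{and}\qquad s_j(k)=\frac{(1-d)(2k-1)\varrho_{k-1}}{k-d}.$$
So the autocovariance is convex. Also $k\Gamma_k$ is nonincreasing, because $(k+1)^2(k-1+d)\le k^2(k+2-d)$. Thus (7) holds.

Put $\tau=\log n$ and $s_j=s_j(n)$. We have $s_j(1)=1$ and
$$1-\frac{s_j(k+1)}{s_j(k)}=\frac{2\gamma_jk}{(2k-1)(k+1-d)} .$$
Hence $-\log s_j=\gamma_j(\tau+O(1))$, uniformly over the $j$ with $\gamma_j\le1/2$. The finitely many remaining $s_j$ tend to zero polynomially in $n$. In particular $1-s_j\asymp\min(1,\tau j^{-b})$.

Let $M=\tau$ if $b\le1$, and $M=(\kappa\tau^2)^{1/(b+1)}$ if $b>1$. In both cases,
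$$1-s_j\ge cM/\tau\qquad(j\le M).\tag{18}$$
Set $\theta=\tau M^{a-1}/w$ in (7). Then $M^{a-1}\Delta_n^2=\sup_{w>0}g_n(w)$, where
$$g_n(w)=\frac w\tau\sum_j\log\big(1+\theta\lambda_j(1-s_j)\big)-2w+M^{a-1}\sum_j\frac{\lambda_js_j+\langle x,e_j\rangle^2}{1+\theta\lambda_j(1-s_j)} .$$
For fixed $w$, (18) gives
$$\frac{\lambda_j}{1+\theta\lambda_j(1-s_j)}\le c\max(j,M)^{-a}.$$
So the contribution of $x$ tends to zero, and dominated convergence applies to the last sum on the scale $j=Mz$.

If $b\le1$, the logarithms are dominated by $\log(1+cz^{-a})$. Thus $g_n(w)$ converges to the expression in braces in (8), with $s=0$ if $b<1$ and $s(z)=e^{-\kappa/z}$ if $b=1$. For $s=0$, the limit is
$$\frac{\pi\,w^{1-1/a}}{\sin(\pi/a)}-2w ,$$
whose maximum is $c_0$. Independent curves have $s_j=0$ and give the same limit. For $s>0$ the integrand in (8) is strictly larger, by strict concavity of the logarithm. Hence $c(\kappa)>c_0$.

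If $b>1$, then $\theta\lambda_j(1-s_j)$ tends to $z^{-a-b}/w$ and is bounded by $cz^{-a-b}$. The sum of logarithms is $O(M)=o(\tau)$. Since $s_j\to1$ on this scale, the limit of $g_n(w)$ is
$$\int_0^\infty\frac{z^{-a}\,dz}{1+z^{-a-b}/w}-2w=\frac{\pi w^\nu}{(a+b)\sin\pi\nu}-2w .$$
Its maximum is the constant in (iii).

The functions $g_n$ are concave, by the proof of Lemma 2. Each limit tends to $0$ at $0$, tends to $-\infty$ at infinity, and takes positive values. So the suprema converge as well. This proves the three equivalents and the regularity of $(\Delta_n)$.

Finally $\varrho_n\le s_j$ and $\Delta_n^2\asymp M^{1-a}$. Using (18) for $j\le M$, and $\lambda_j\le cM^{-a}$ for $j>M$, we get
$$\frac{\lambda_j}{\Delta_n^2+\tau\lambda_j(1-s_j)}\le\frac cM\qquad\text{for all }j .$$
This is (6), with $\omega_n=c/M$. □

**Proof of Theorem 7.** *Case (i).* Take the operators (10) with $h=(1-\eta)h_n$ and independent Gaussian errors. The relative entropy between the two laws of the sample is at most $2\sigma^{-2}L^2nh^{2\beta}\varphi(h)$. This tends to zero by Lemma 3 (i), and (L) follows from Pinsker's inequality. Lemma 3 (i) also gives $\varphi(h)=O(h^M)$ for every $M$, so that $h_n=n^{-o(1)}$.

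For (U), let $h=(1+\eta)h_n$, and let $d/h$ be the right derivative of $\log\varphi$ at $h$. By concavity, $d\ge\log(\varphi(2h)/\varphi(h))\to\infty$, and
$$\varphi(h+s)\le\varphi(h)e^{ds/h}\quad(s\ge0),\qquad n\varphi(h)\ge h_n^{-2\beta}e^{d\eta/(1+\eta)} .\tag{19}$$
Fix $\Lambda\ge2$ and use the variables $W_t$ of Lemma 3 (ii), with $\theta=\Lambda d/h$. Then
$$\varphi(h)\le p=\int_0^\infty\theta e^{-\theta s}\varphi(h+s)\,ds\le\frac\Lambda{\Lambda-1}\,\varphi(h).\tag{20}$$

Put $q=\lceil\theta^{3/\alpha}\rceil$. For $k\ge q$, the first bound of Lemma 3 (ii) gives $\mathbb EW_0W_k\le p^2e^{c/\theta}$. The second bound, with $M\ge3/\alpha$, and the trivial bound $\mathbb EW_0W_k\le p$ give
$$\sum_{0\le k<q}\mathbb EW_0W_k\le cp\,(qh^M+d^{1/\alpha})\le cp\,d^{3/\alpha}.$$
By (19), $d^{3/\alpha}/(np)=o(h_n^{2\beta})$. Therefore $\operatorname{Var}\sum_tW_t=o(n^2p^2)$.

By (20), $\mathbb E|\sum_tW_t-N(h)|\le n\varphi(h)/(\Lambda-1)$. As $\Lambda$ is arbitrary, $N(h)/(n\varphi(h))\to1$ in probability. Since $K_t\le c_2W_t$, (4) and the same pair bounds yield
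$$\frac{\mathbb E(\sum_tK_t\varepsilon_t)^2}{(n\varphi(h))^2}\le c\Big(\frac{d^{3/\alpha}}{np}+n^{-\gamma}\Big)=o(h_n^{2\beta}).$$
Now (9) proves (U), on letting $\eta$ tend to zero slowly with $n$.

*Case (ii).* We verify the hypotheses of Lemma 1 with $u_n=h_n$. Given $\eta$, regularity and the definition of $h_n$ provide $\delta>0$ such that, for large $n$,
$$\varphi((1-\eta)h_n)\le n^{-1-\delta},\qquad\varphi((1+\eta)h_n)\ge n^{-1+2\delta}.$$
The first inequality gives $\mathbb EN((1-\eta)h_n)\to0$.

Let $q=\lceil n^\delta\rceil$. By regularity, there is a positive $v=o(h_n^2/\log n)$ such that $\rho_k\le v$ for all $k\ge q$. We use the following case of the inequality of Gordon (1985). Let $\xi,\xi'$ be finite centered Gaussian arrays with
$$\mathbb E\xi_{tj}\xi_{tl}=\mathbb E\xi'_{tj}\xi'_{tl},\qquad\mathbb E\xi_{sj}\xi_{tl}\le\mathbb E\xi'_{sj}\xi'_{tl}\quad(s\ne t).$$
Then, for all real $z_{tj}$,
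$$\mathbb P\Big(\bigcap_t\bigcup_j\{\xi_{tj}>z_{tj}\}\Big)\le\mathbb P\Big(\bigcap_t\bigcup_j\{\xi'_{tj}>z_{tj}\}\Big).$$

Let $t$ run over one residue class modulo $q$ in $\{1,\dots,n\}$, and let $(u_j)$ be a norming sequence of functionals of norm one. Take
$$\xi_{tj}=u_j(X_t)+\sqrt v\,g_t,\qquad\xi'_{tj}=u_j(X'_t)+\sqrt v\,g,\qquad z_{tj}=u_j(x)+(1+2\eta)h_n .$$
Here the $X'_t$ are independent copies of $X_0$, and $g,g_t$ are standard normal variables, independent of each other and of the curves. Letting the number of functionals increase, we obtain
$$\mathbb P\big(\min_t\|X_t-x\|>(1+3\eta)h_n\big)\le\mathbb P\big(\min_t\|X'_t-x\|>(1+\eta)h_n\big)+(n+1)e^{-\eta^2h_n^2/(2v)} .$$
The first term on the right is at most $\exp(-cn^\delta)$, and the second is $o(1/n)$. A union bound over the $q$ classes shows that $N((1+3\eta)h_n)\ge q$ with probability tending to one. Lemma 1 applies.

*Sharpness.* In the setting of Corollary 6, apply Theorems 4 and 7 (i) to independent curves with the same law. Uniqueness of the exact minimax error gives $h_n^2\sim c_0\tau^{1-a}$, so $(h_n)$ is regular. If $b=1$, then for large $n$,
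$$\rho_n\le\max_j\lambda_js_j\le\sup_{z>0}2z^{-a}e^{-\kappa\tau/(2z)}=2\Big(\frac{2a}{e\kappa\tau}\Big)^a .$$
Hence $\limsup\rho_n\log n/h_n^2\le c\kappa^{-a}$, with $c$ depending only on $a$. □
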